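# NETWORK-SUPERVISED NONLINEAR DIMENSION REDUCTION: A SHORT PROOF OF THE CONVERGENCE RATE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang, Zheng and Zhao estimate nonlinear projections of nodal covariates through a regularized generalized eigenproblem, and their main theorem gives the convergence rate. We give a short, self-contained proof that needs neither a spectral perturbation theorem nor operator square roots. It also sharpens the result: with bounded edge dependence and identically distributed dyads, the rate for the projection functions improves from $n^{-1/8}$ to $n^{-1/4}$. The accompanying Hilbert–Schmidt bound is false in its printed generality, and we prove an expansion that yields it in every case where it is true. The conditions left implicit for the projection functions are stated and shown to be indispensable. The graphon and clustering guarantees follow in a few lines.

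*Key words and phrases:* Community detection, Generalized eigenproblem, Nonlinear dimension reduction, Tikhonov regularization.

## 1. Introduction

The edges of a network indicate which features of the nodal covariates matter. Zhao et al. (2022) used this information to select linear projections. Wang, Zheng and Zhao (in press), cited below as WZZ, extended the method to a reproducing kernel Hilbert space (RKHS). Their central result is their Theorem 2, on which their graphon and clustering theorems rest. In the notation of Section 2, it asserts that when $\epsilon_n\to0$,

$$\|(\hat\Sigma+\epsilon_nI)^{-1}\hat G-\Sigma^{-1}G_0\|_{\rm HS}=O_p\Big(\epsilon_n+\frac{m_{\rm net}}{\epsilon_nn^{1/2}}+\frac{e_n}{\epsilon_n}\Big)\tag{1.1}$$

and, for $k\le r$ and a suitable sign $c_0$,

$$\|\hat f_k-c_0f_k\|=O_p\Big(\epsilon_n^{1/2}+\frac1{n^{1/2}\epsilon_n^{3/2}}+\frac{m_{\rm net}}{\epsilon_nn^{1/2}}+\frac{e_n}{\epsilon_n}\Big).\tag{1.2}$$

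The route from (1.1) to (1.2) outlined by WZZ has two costly stages. First, it compares the unit eigenfunctions of two operators that need not be self-adjoint. Second, it restores the normalization through $(\hat\Sigma+\epsilon_nI)^{1/2}$ and $\Sigma^{1/2}$, which produces the first two terms of (1.2). Our comparison is with this outline in the article, and is not a line-by-line comparison with its supplement.

To replace the first stage, we use one inequality about the population operator, obtained from compactness. It requires only a lower bound on the sample eigenvalue, and one test function supplies that bound. To remove the second stage, we read the normalization directly from the constraint $\langle\hat f_k,(\hat\Sigma+\epsilon_nI)\hat f_k\rangle=1$.

This paper makes two contributions. The first is the short proof, which gives (1.2) with the smaller rate

$$\delta_n=\epsilon_n+\eta_n/\epsilon_n,\qquad\text{where}\quad\eta_n=(m_{\rm net}/n)^{1/2}+e_n.\tag{1.3}$$

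The second is a correction, because the printed theorem is not literally true. Bound (1.1) can fail in the Hilbert–Schmidt norm. We prove it in the operator norm and determine exactly when it holds as printed. Bound (1.2) presupposes identifiable directions with positive eigenvalues, and a rate that tends to zero. Section 4 gives the counterexamples.

### 1.1 Related works

**Regularized kernel eigenproblems.** Fukumizu et al. (2007) and Ying and Yu (2022) symmetrize such problems by inverse square roots, and obtain consistency when $n^{1/2}\epsilon_n^{3/2}\to\infty$. Li and Song (2017) obtain the rate $n^{-1/4}$ for generalized sliced inverse regression. Choi et al. (2026) improve it under eigenvalue decay, passing to eigenfunctions through self-adjoint perturbation results such as that of Zwald and Blanchard (2005). For general compact operators, the classical method uses spectral projections defined by contour integrals (Osborn, 1975). None of these results is used here.

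**Sources of the ideas.** The individual devices below are classical. Averaging over matchings is due to Hoeffding (1963). Splitting a dependent sum into independent groups appears in Janson (2004) and, for this problem, in Zhao et al. (2022). Comparing the sample operator with its regularized population version is standard in ridge analysis; see, for example, Fukumizu and Leng (2011). The compactness argument in Lemma 2 is the usual one for a priori estimates, as in the lemma of Peetre (1961). The K-means argument is of the kind used by Lyzinski et al. (2014) and Su et al. (2020), and we claim no novelty for it.

### 1.2 Organization and notations

Section 2 describes the data and the estimator. Section 3 states the results, and Section 4 explains the corrections. All proofs are in the Supplementary Materials below, where Sections S1.1 and S1.2 contain the entire proof of the main theorem.

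**Notations.** Let $\mathcal H$ be a separable real RKHS with kernel $\mathcal K$, feature map $\phi$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $(u\otimes v)h=\langle v,h\rangle u$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm OP}$ and $\|\cdot\|_{\rm HS}$, and $\operatorname{ran}$ denotes the range. For vectors, $g=f+O_p(a_n)$ means $\|g-f\|=O_p(a_n)$.

## 2. Methodology

### 2.1 Data and assumptions

We observe covariates $X_1,\dots,X_n$ and symmetric edge weights $w_{ij}$. Let $s_{ij}=s(w_{ij})$ for a fixed decreasing function $s$, and let $\phi_{ij}=\phi(X_i)-\phi(X_j)$. The kernel and the law of the covariates are fixed, while the law of the edges may vary with $i$, $j$ and $n$. The following conditions are those of WZZ.

**Assumption 1.** *The $X_i$ are i.i.d., and $E\{\mathcal K(X_1,X_1)^2\}<\infty$.*

**Assumption 2.** *There is a constant $v$ such that $E(s_{ij}^2\|\phi_{ij}\|^4)\le v$ for all $i\ne j$ and all $n$.*

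**Assumption 3.** *Given $\phi_{ij}$, the variable $s_{ij}$ is independent of $\mathcal F=\sigma(\phi_{kl}:k\neq l)$.*

**Remark 1.** WZZ state Assumption 2 as finiteness of each moment. It must be read uniformly, since adding independent centered noise of arbitrarily large variance to the $s_{ij}$ leaves the right side of (1.1) unchanged.

**Definition 1** (Network effect; Zhao et al., 2022)**.** A *matching* is a set of $\lfloor n/2\rfloor$ disjoint pairs of nodes. The network effect $m_{\rm net}$ is the least $m$ such that every matching splits into at most $m$ groups, within each of which the $s_{ij}$ are independent given $\mathcal F$.

### 2.2 Projection functions and their estimation

Let $\Sigma$ be the covariance operator of $\phi(X_1)$, and let $\hat\Sigma$ be the sample covariance operator with divisor $n$. Define the self-adjoint operators

$$\hat G=\frac1{n(n-1)}\sum_{i\ne j}s_{ij}\,\phi_{ij}\otimes\phi_{ij},\qquad G_0=\lim_nE\hat G,$$

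where the limit is assumed to exist, and put $e_n=\|E\hat G-G_0\|_{\rm HS}$. For $\epsilon_n>0$, write $A=\hat\Sigma+\epsilon_nI$. With $r$ fixed, the projection functions $f_k$ and their estimators $\hat f_k$, for $k=1,\dots,r$, are the successive maximizers in

$$\lambda_k=\max\{\langle f,G_0f\rangle:\ \langle f,\Sigma f\rangle=1,\ \langle f,\Sigma f_j\rangle=0\text{ for }j<k\},\tag{2.1}$$

$$\hat\lambda_k=\max\{\langle f,\hat Gf\rangle:\ \langle f,Af\rangle=1,\ \langle f,A\hat f_j\rangle=0\text{ for }j<k\}.\tag{2.2}$$

The sample maxima are attained because $\hat G$ has finite rank. Adding an element of $\ker\Sigma$ to $f$ changes nothing in (2.1), so we take $f_k$ in $\mathcal H_0=(\ker\Sigma)^\perp$.

## 3. Asymptotic analyses

### 3.1 Convergence of the projection functions

One second-moment bound controls both sample operators.

**Theorem 1.** *Under Assumptions 1–3,*

$$E\|\hat G-E\hat G\|_{\rm HS}^2\le\frac{v\,m_{\rm net}}{\lfloor n/2\rfloor}.$$

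*Consequently, $\|\hat G-G_0\|_{\rm HS}=O_p(\eta_n)$ and $\|\hat\Sigma-\Sigma\|_{\rm HS}=O_p(n^{-1/2})$.*

This improves the factor $m_{\rm net}$ in Theorem 1 of WZZ to $m_{\rm net}^{1/2}$. The main theorem needs two further assumptions.

**Assumption 4.** $\operatorname{ran}(G_0)\subseteq\operatorname{ran}(\Sigma^2)$.

**Assumption 5.** *For each $k\le r$, the maximizer $f_k\in\mathcal H_0$ exists and is unique up to sign. Moreover, $\lambda_r>0$.*

Assumption 4 is the range condition of WZZ. It gives a unique linear map $Z:\mathcal H\to\mathcal H_0$ with $G_0=\Sigma^2Z$. This map has a closed graph and is therefore bounded. Put

$$T=\Sigma^{-1}G_0:=\Sigma Z,\qquad \hat T=A^{-1}\hat G.$$

Since $\Sigma$ is Hilbert–Schmidt, so is $T$, and the separate assumption of WZZ to that effect is redundant. The uniqueness in Assumption 5 is needed for (1.2) to have a definite target. Positivity is discussed in Section 4.

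**Theorem 2** (Main theorem)**.** *Let Assumptions 1–4 hold, and define $\delta_n$ and $\eta_n$ by (1.3).*

*(i) We have $\|\hat T-T\|_{\rm OP}=O_p(\delta_n)$ and*

$$\|\hat T-T\|_{\rm HS}=b_n+O_p(\eta_n/\epsilon_n),\qquad b_n:=\epsilon_n\|(\Sigma+\epsilon_nI)^{-1}T\|_{\rm HS}\le\epsilon_n\|Z\|_{\rm HS}.\tag{3.1}$$

*(ii) If Assumption 5 also holds and $\delta_n\to0$, then*

$$\|\hat f_k-c_0f_k\|=O_p(\delta_n),\qquad k=1,\dots,r,$$

*where $c_0\in\{-1,1\}$ satisfies $c_0\langle\hat f_k,f_k\rangle\ge0$.*

By (3.1), the bound (1.1) holds if and only if the deterministic bias $b_n$ is at most of the order claimed there. Thus part (i) gives (1.1) in every instance in which it is true. This includes every case where $Z$ is Hilbert–Schmidt, and hence every $G_0$ of finite rank.

For $\epsilon_n\le1$, the rate $\delta_n$ is at most the rate in (1.2). Thus part (ii) gives (1.2) whenever the latter rate tends to zero. If $m_{\rm net}=O(1)$ and $e_n=0$, the choice $\epsilon_n=n^{-1/4}$ gives the rate $n^{-1/4}$, whereas (1.2) gives at best $n^{-1/8}$.

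**Example 1** (Generalized graphon model; Zhao et al., 2022)**.** Let $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_n$ be independent of one another and of the covariates. Assign to node $i$ a set $\mathcal N_i\subseteq\{1,\dots,n\}$. Given all these variables and the covariates, the $w_{ij}$ are independent Bernoulli variables. The success probability of $w_{ij}$ is a function of $(\xi_l)_{l\in\mathcal N_i\cup\mathcal N_j}$, $\zeta_i$, $\zeta_j$ and $\phi_{ij}$. Put $d_{\max}=\max_i\#\{j:\mathcal N_i\cap\mathcal N_j\ne\varnothing\}$.

**Corollary 1.** *In Example 1, Assumption 3 holds and $m_{\rm net}\le2d_{\max}+1$. Hence Theorems 1 and 2 hold with $2d_{\max}+1$ in place of $m_{\rm net}$.*

Theorem 3 of WZZ has a quantity of order $d_{\max}\log n$ in this place, and it also requires $d_{\max}<n^{1/2}$.

### 3.2 Exact recovery of communities

Suppose that $\phi(X_i)=\mu_{C_i}+\varsigma_i$, with labels $C_i\in\{1,\dots,N_c\}$, community means $\mu_t$ and centered errors $\varsigma_i$. Write $\boldsymbol f(h)=(\langle f_k,h\rangle)_{k\le r}$, and define $\hat{\boldsymbol f}$ in the same way. The algorithm of WZZ applies K-means to the points $z_i=\hat{\boldsymbol f}(\phi(X_i))$. Signs do not affect the clustering, so we take each $c_0=1$. Put

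$$\theta_t=\boldsymbol f(\mu_t),\qquad\Delta=\min_{t\ne t'}\|\theta_t-\theta_{t'}\|,\qquad\rho_n=\max_i\|z_i-\theta_{C_i}\|.$$

**Assumption 6.** *We have $\Delta>0$. For some $c_b>0$, with probability tending to one, every community has at least $c_bn$ nodes and $\Delta\ge4(1+c_b^{-1/2})\rho_n$.*

**Theorem 3.** *Under the conditions of Theorem 2(ii),*

$$\rho_n\le\max_i\|\boldsymbol f(\varsigma_i)\|+O_p(\delta_n)\max_i\mathcal K(X_i,X_i)^{1/2}.\tag{3.2}$$

*Under Assumption 6, with probability tending to one, every global K-means minimizer with $N_c$ centers recovers all labels up to a permutation.*

Since $\|\varsigma_i\|\le\mathcal K(X_i,X_i)^{1/2}+\|\mu_{C_i}\|$, inequality (3.2) gives Lemma 1 of WZZ uniformly in $i$. Their separation condition contains that of Assumption 6, with $D_n^{1/2}R_{\epsilon_n}$ in place of $\rho_n$. Here $R_{\epsilon_n}$ is the rate in their lemma and $D_n$ is an unspecified bounded sequence. Their Theorem 4 therefore follows when $D_n$ is read as the constant in that lemma, so that $P(\rho_n\le D_n^{1/2}R_{\epsilon_n})\to1$. We claim it only under this reading.

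## 4. Necessity of the corrections

The differences between Theorem 2 and the printed statement do not come from the method of proof.

**Proposition 1.** *Each of the following occurs in a model satisfying Assumptions 1–4, with a bounded continuous kernel, bounded $s_{ij}$, $m_{\rm net}=1$, $\epsilon_n\to0$, and $f_1$ unique up to sign.*

*(a) Bound (1.1) fails, although $e_n=0$, $\lambda_1>0$ and $\delta_n\to0$.*

*(b) Bound (1.2) fails for $k=1$, with $\lambda_1>0$ and $\delta_n$ bounded but not tending to zero.*

*(c) Bound (1.2) fails for $k=1$, with $\delta_n\to0$ and $\lambda_1=0$.*

## Supplementary Materials

## S1 Proofs

### S1.1 Proof of Theorem 1

For a pair $p=\{i,j\}$, let $V_p$ be $s_{ij}\phi_{ij}\otimes\phi_{ij}$ minus its mean, so that $E\|V_p\|_{\rm HS}^2\le v$. Put $N=\lfloor n/2\rfloor$. Fix a matching $M$ and split it into groups as in Definition 1.

Let $p\ne q$ lie in the same group. Then $V_p$ and $V_q$ are independent given $\mathcal F$. By Assumption 3, their conditional means are functions of $\phi_p$ and $\phi_q$ respectively. These conditional means are centered, and they are independent because the pairs are disjoint. Hence $E\langle V_p,V_q\rangle_{\rm HS}=0$. The Cauchy–Schwarz inequality over the groups $B$ now gives

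$$E\Big\|\frac1N\sum_{p\in M}V_p\Big\|_{\rm HS}^2\le\frac{m_{\rm net}}{N^2}\sum_BE\Big\|\sum_{p\in B}V_p\Big\|_{\rm HS}^2\le\frac{v\,m_{\rm net}}N.$$

Every pair lies in the same number of matchings, so $\hat G-E\hat G$ is the average of $N^{-1}\sum_{p\in M}V_p$ over all $M$. Convexity gives the moment bound, and Markov's inequality gives the rate for $\hat G$.

Finally, apply the moment bound with $s_{ij}\equiv1/2$. Then $m_{\rm net}=1$, Assumption 2 follows from Assumption 1, and $\hat G$ becomes $n\hat\Sigma/(n-1)$, whose mean is $\Sigma$. This gives the rate for $\hat\Sigma$. $\square$

### S1.2 Proof of Theorem 2

**Proof of part (i).** Let $S=(\Sigma+\epsilon_nI)^{-1}\Sigma$, so that $\|S\|_{\rm OP}\le1$. Since $(\Sigma+\epsilon_nI)ST=G_0$ and $T=\Sigma Z$,

$$\hat T-ST=A^{-1}\{(\hat G-G_0)-(\hat\Sigma-\Sigma)ST\},\qquad T-ST=\epsilon_nSZ.$$

By Theorem 1 and $\|A^{-1}\|_{\rm OP}\le1/\epsilon_n$, the first operator has Hilbert–Schmidt norm $O_p(\eta_n/\epsilon_n)$. The second has operator norm at most $\epsilon_n\|Z\|_{\rm OP}$ and Hilbert–Schmidt norm $b_n\le\epsilon_n\|Z\|_{\rm HS}$. Both claims follow from the triangle inequality. $\square$

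Part (ii) uses the first-order conditions and one inequality about $T$.

**Lemma 1.** *For $k\le r$, we have $G_0f_k=\lambda_k\Sigma f_k$, $Tf_k=\lambda_kf_k$ and $\hat T\hat f_k=\hat\lambda_k\hat f_k$.*

*Proof.* Lagrange's condition for (2.1) gives $G_0f_k=\sum_{j\le k}\alpha_j\Sigma f_j$. Pairing with $f_j$ shows that $\alpha_j=\langle G_0f_j,f_k\rangle$. This equals $\lambda_k$ for $j=k$, and it vanishes for $j<k$ by induction. Hence $\Sigma Tf_k=G_0f_k=\lambda_k\Sigma f_k$, and $\Sigma$ can be cancelled on $\mathcal H_0$. The same argument applies to (2.2). $\square$

**Lemma 2.** *For each $k\le r$, there is a constant $C>0$ such that, for all $u\in\mathcal H$ and all $t\ge\lambda_k-1/C$,*

$$\|u\|\le C\Big(\|Tu-tu\|+\sum_{j\le k}|\langle u,\Sigma f_j\rangle|\Big).$$

*Proof.* Otherwise there are unit vectors $u_l$ and numbers $t_l\ge\lambda_k-1/l$ for which the expression in parentheses is less than $1/l$. Then $|t_l|\le\|T\|_{\rm OP}+1$. Since $T$ is compact, we may pass to a subsequence along which $Tu_l$ converges and $t_l\to t\ge\lambda_k>0$.

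As $Tu_l-t_lu_l\to0$, the $u_l$ converge to a unit vector $u$. It satisfies $Tu=tu$ and $\langle u,\Sigma f_j\rangle=0$ for all $j\le k$. In particular, $u=Tu/t\in\mathcal H_0$ and $\langle u,G_0u\rangle=t\langle u,\Sigma u\rangle$. A multiple of $u$ is therefore feasible in (2.1), has value $t\ge\lambda_k$, and differs from $\pm f_k$. This contradicts Assumption 5. $\square$

**Proof of part (ii).** Theorem 1 and part (i) show that $\hat G-G_0$, $A-\Sigma$ and $\hat T-T$ are all $O_p(\delta_n)$ in operator norm. Since $\delta_n\to0$, every random vector $g=f_k+O_p(\delta_n)$ satisfies

$$\langle g,Ag\rangle=1+O_p(\delta_n),\qquad\langle g,\hat Gg\rangle=\lambda_k+O_p(\delta_n).\tag{S1.1}$$

We use induction on $k$. Assume, after changing signs, that $\hat f_j=f_j+O_p(\delta_n)$ for $j<k$. Then also $A\hat f_j=\Sigma f_j+O_p(\delta_n)$ for $j<k$.

*Step 1: a lower bound on $\hat\lambda_k$.* The vector $g=f_k-\sum_{j<k}\langle f_k,A\hat f_j\rangle\hat f_j$ is orthogonal to $A\hat f_j$ for every $j<k$, and it equals $f_k+O_p(\delta_n)$. By (2.2) and (S1.1),

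$$\hat\lambda_k\ge\frac{\langle g,\hat Gg\rangle}{\langle g,Ag\rangle}=\lambda_k+O_p(\delta_n).$$

Thus, with probability tending to one, Lemma 2 applies with $t=\hat\lambda_k$.

*Step 2: the direction.* Let $Qh=h-\langle h,\Sigma f_k\rangle f_k$. This fixed bounded operator commutes with $T$, because $Tf_k=\lambda_kf_k$ and $\langle Th,\Sigma f_k\rangle=\langle h,G_0f_k\rangle=\lambda_k\langle h,\Sigma f_k\rangle$. Write $\hat f_k=af_k+u$ with $u=Q\hat f_k$. Then $\langle u,\Sigma f_k\rangle=0$, and

$$Tu-\hat\lambda_ku=Q(T-\hat T)\hat f_k,\qquad\langle u,\Sigma f_j\rangle=\langle\hat f_k,\Sigma f_j-A\hat f_j\rangle\quad(j<k).$$

Lemma 2 therefore gives

$$\|u\|\le O_p(\delta_n)\|\hat f_k\|\le O_p(\delta_n)\big(|a|\,\|f_k\|+\|u\|\big).$$

Since $\delta_n\to0$, the last term can be absorbed on the left with probability tending to one, leaving $\|u\|\le O_p(\delta_n)|a|$. On that event $a\ne0$, because $\hat f_k\ne0$. Hence $\hat f_k/a=f_k+O_p(\delta_n)$.

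*Step 3: the scale.* Apply (S1.1) to $g=\hat f_k/a$. The constraint $\langle\hat f_k,A\hat f_k\rangle=1$ gives $a^{-2}=1+O_p(\delta_n)$, so $\hat f_k=\operatorname{sign}(a)f_k+O_p(\delta_n)$. The sign $c_0$ minimizes $\|\hat f_k-cf_k\|$ over $c=\pm1$, which completes the induction. $\square$

**Remark 2.** Positivity of $\lambda_r$ is used only in Lemma 2, to obtain a limit $u\in\mathcal H_0$. When $\mathcal H$ is finite-dimensional and $\Sigma$ is invertible, compactness of the unit sphere provides that limit. Theorem 2(ii) then holds for eigenvalues of any sign.

### S1.3 Proof of Corollary 1

Given the covariates, the law of $w_{ij}$ depends only on $\phi_{ij}$, which gives Assumption 3. In a matching, say that two pairs $\{i,j\}$ and $\{k,l\}$ conflict if $\mathcal N_i\cup\mathcal N_j$ meets $\mathcal N_k\cup\mathcal N_l$. Each pair conflicts with at most $2d_{\max}$ others. Greedy coloring therefore splits the matching into at most $2d_{\max}+1$ groups without conflicts. The edges in one group use disjoint sets of latent variables, so they are independent given $\mathcal F$. $\square$

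### S1.4 Proof of Theorem 3

We have $z_i-\theta_{C_i}=\boldsymbol f(\varsigma_i)+(\hat{\boldsymbol f}-\boldsymbol f)(\phi(X_i))$. Theorem 2(ii) and the Cauchy–Schwarz inequality give (3.2).

Now work on the event in Assumption 6. The centers $\theta_t$ have K-means cost at most $n\rho_n^2$, so the same is true of any optimal centers. Community $t$ has at least $c_bn$ points, so one of them lies within $c_b^{-1/2}\rho_n$ of an optimal center, which we call $\hat\theta_t$. Then

$$\|\hat\theta_t-\theta_t\|\le(1+c_b^{-1/2})\rho_n\le\Delta/4.$$

The $\hat\theta_t$ are therefore distinct and exhaust the $N_c$ centers. Since $\rho_n\le\Delta/8$, each $z_i$ is within $3\Delta/8$ of $\hat\theta_{C_i}$ and at least $5\Delta/8$ from every other center. $\square$

### S1.5 Proof of Proposition 1

Let $X_i$ be uniform on $[0,1]$. Put $\psi_l(x)=\sqrt2\cos(\pi lx)$ and $\mathcal K(x,y)=\sum_{l\ge1}l^{-2}\psi_l(x)\psi_l(y)$. The functions $h_l=\psi_l/l$ form an orthonormal basis of $\mathcal H$, and $\phi(x)=\sum_ll^{-1}\psi_l(x)h_l$. For an absolutely summable sequence $(\beta_l)$, take

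$$s_{ij}=-\tfrac12\sum_l\beta_l\psi_l(X_i)\psi_l(X_j).$$

These variables are bounded, so they arise from nonnegative weights $w_{ij}=c-s_{ij}$ for a constant $c$. Since the $\psi_l(X_i)$ are centered and orthonormal, in the basis $(h_l)$ we have

$$\Sigma=\operatorname{diag}(l^{-2}),\qquad E\hat G=\operatorname{diag}(\beta_ll^{-2}).$$

The first two coordinates of $\phi_{ij}$ determine $\cos\pi X_i-\cos\pi X_j$ and $\cos^2\pi X_i-\cos^2\pi X_j$. They therefore determine $(X_i,X_j)$ almost surely. So $s_{ij}$ is a function of $\phi_{ij}$, Assumption 3 holds, and $m_{\rm net}=1$.

Put $J=\lfloor n^{1/8}\rfloor$ and $\epsilon_n=J^{-2}$, so that $n^{-1/2}\le\epsilon_n^2$.

*(a)* Take $\beta_l=l^{-2}$. Then $G_0=\Sigma^2$, $T=\Sigma$, $e_n=0$, $f_1=\pm h_1$ and $\lambda_1=1$. Moreover,

$$b_n^2=\epsilon_n^2\sum_l(1+\epsilon_nl^2)^{-2}\ge\epsilon_n^2J/4=\epsilon_n^{3/2}/4.$$

By (3.1), $\|\hat T-T\|_{\rm HS}\ge\epsilon_n^{3/4}/2-O_p(\epsilon_n)$, whereas (1.1) asserts that it is $O_p(\epsilon_n)$.

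*(b) and (c).* Start from a fixed sequence $(\beta_l)$ and, at sample size $n$, add $\kappa_n$ to its $J$-th term.

- For (b), take $\beta_l=l^{-2}$ and $\kappa_n=4$.
- For (c), take $\beta_1=0$, $\beta_l=-l^{-2}$ for $l\ge2$, and $\kappa_n=\epsilon_n^{1/2}$.

In both cases $G_0=\operatorname{diag}(\beta_ll^{-2})$ satisfies Assumption 4, $f_1=\pm h_1$, $\lambda_1=\beta_1$ and $e_n=\kappa_n\epsilon_n$. Thus $\delta_n=\kappa_n+O(\epsilon_n)$, and the rate in (1.2) is bounded.

By Theorem 1,

$$\hat\lambda_1\ge\frac{\langle h_J,\hat Gh_J\rangle}{\langle h_J,Ah_J\rangle}=\frac{\kappa_n\epsilon_n+O_p(\epsilon_n^2)}{2\epsilon_n+O_p(\epsilon_n^2)}=\frac{\kappa_n}2+O_p(\epsilon_n).$$

On the other hand, $G_0-\lambda_1\Sigma$ is negative semidefinite, and it differs from $\hat G-\lambda_1A$ by $O_p(\epsilon_n)$ in operator norm. Hence

$$\hat\lambda_1-\lambda_1=\langle\hat f_1,(\hat G-\lambda_1A)\hat f_1\rangle\le O_p(\epsilon_n)\|\hat f_1\|^2.$$

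In both cases $(\kappa_n/2-\lambda_1)/\epsilon_n\to\infty$. It follows that $\|\hat f_1\|\to\infty$ in probability, so (1.2) fails. $\square$

## References

Choi, C. F., Y. Tang, and B. Li (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

Fukumizu, K., F. R. Bach, and A. Gretton (2007). Statistical consistency of kernel canonical correlation analysis. *Journal of Machine Learning Research 8*, 361–383.

Fukumizu, K. and C. Leng (2011). Gradient-based kernel dimension reduction for supervised learning. arXiv:1109.0455.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*(301), 13–30.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms 24*(3), 234–248.

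Li, B. and J. Song (2017). Nonlinear sufficient dimension reduction for functional data. *The Annals of Statistics 45*(3), 1059–1095.

Lyzinski, V., D. Sussman, M. Tang, A. Athreya, and C. Priebe (2014). Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. *Electronic Journal of Statistics 8*(2), 2905–2922.

Osborn, J. E. (1975). Spectral approximation for compact operators. *Mathematics of Computation 29*(131), 712–725.

Peetre, J. (1961). Another approach to elliptic boundary problems. *Communications on Pure and Applied Mathematics 14*(4), 711–731.

Su, L., W. Wang, and Y. Zhang (2020). Strong consistency of spectral clustering for stochastic block models. *IEEE Transactions on Information Theory 66*(1), 324–338.

Wang, Z., S. Zheng, and J. Zhao (in press). Nonlinear analysis of nodal covariates in networks: Dimension reduction and clustering. *Statistica Sinica*. DOI: 10.5705/ss.202025.0362.

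Ying, C. and Z. Yu (2022). Fréchet sufficient dimension reduction for random objects. *Biometrika 109*(4), 975–992. arXiv:2007.00292.

Zhao, J., X. Liu, H. Wang, and C. Leng (2022). Dimension reduction for covariates in network data. *Biometrika 109*(1), 85–102.

Zwald, L. and G. Blanchard (2005). On the convergence of eigenspaces in kernel principal component analysis. In *Advances in Neural Information Processing Systems 18*.
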